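# The Price of Continuity in the Equivalence of Matrix Games and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Brooks and Reny (2023) solve any $m\times n$ linear programming (LP) problem with a matrix game in which each player has $m+n+1$ pure strategies. Their payoffs involve a solution bound that depends discontinuously on the LP data. We ask how large a game must be if its payoffs depend continuously on the real data. If every equilibrium, together with the value and with no further access to the data, must reveal whether the problem has a saddle point, then the smallest square game has exactly $\lceil (m+1)(n+1)/2\rceil$ strategies per player. This is enough to transcribe the entire problem into the equilibrium. If, as in the Brooks–Reny game, every equilibrium must yield a solution up to scale through one of finitely many fixed linear maps, then for $m,n\ge2$ the smallest game has $\Theta(mn\min\{m,n\})$ strategies per player. The first result extends to every ordered field, for payoffs given by a class of continuous formulas and outcomes read by finitely many sign tests.

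**Keywords:** Matrix games, linear programming, solution bound, continuity, dimension.

**JEL Codes:** C61, C72.

## 1 Introduction

Von Neumann's reduction of a matrix game to a linear programming (LP) problem hardly touches the data. Once the payoffs have been shifted to be positive, they serve as the constraint matrix. Dantzig (1951) proposed an equally simple reduction in the other direction. He copied the data of a problem with $m$ constraints and $n$ variables into a game with $m+n+1$ strategies per player. But he also noted a degenerate case in which an equilibrium of his game fails to solve the problem.

Adler (2013) repaired this defect, and Brooks and Reny (2023) constructed a game of Dantzig's size whose every equilibrium gives either a saddle point or a certificate that none exists. Von Stengel (2024) and Adler and von Stengel (2026) achieve the same by adding one row to Dantzig's game. Each of these games contains a large number, which Brooks and Reny call a *solution bound*. It is obtained from the inverses of submatrices or, for rational data, from numerators and denominators. Unlike the entries in the constructions of von Neumann and Dantzig, it does not vary continuously with the data.

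What does this discontinuity buy? Adler and von Stengel (2026) discuss the difficulty of computing the bound. We ask instead how much smaller it makes the game. That is, among games whose payoffs are *arbitrary continuous functions* of the real data, how many pure strategies are needed to do what the Brooks–Reny game does?

Their game does two things. First, its equilibrium strategies and value reveal whether a saddle point exists. Theorem 1 shows that a continuous game with this property needs $(m+1)(n+1)$ pure strategies in total, however the strategies and value are interpreted. Any such number of strategies, split equally between the players, suffices to write all $mn+m+n$ entries of the problem into the equilibrium and the value. So among square continuous games, nothing does better than transcribing the problem.

Second, their equilibrium displays a solution, which one obtains by selecting some coordinates and rescaling. We allow any finite list of linear maps in place of this selection, and we let the choice of map and scale depend on the data in any way. Theorem 2 shows that, for $m,n\ge2$, the smallest continuous game with this property has on the order of $mn\min\{m,n\}$ strategies per player.

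For $m=n=100$, the Brooks–Reny game has 201 strategies per player. A square continuous game needs 5,101 to reveal whether a saddle point exists, and at least 76,313 to display one. In the opposite direction, von Neumann's reduction is continuous and preserves size.

Both lower bounds come from one construction. Starting from the zero problem, we turn on $mn+m+n$ parameters one at a time, as many parameters as there are data. The saddle point disappears at the first step, reappears at the second, and so on to the end. We show that each step costs the equilibrium one dimension, and that each reappearance can be made to cost a whole new block of strategies. The bounds are worst-case statements about degenerate problems, but they keep their order of magnitude if the entries and all minors up to a fixed order are promised to be nonzero. Section 4 extends Theorem 1, for payoffs given by formulas and outcomes read by sign tests, to any ordered field.

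We know of no earlier lower bounds of this kind, but the methods have precedents. Nested degenerations were used to measure discontinuity by Hertling (1996) and by Ziegler (2012), whose "flags" give bounds linear in the order of the matrix for problems of linear algebra. Pauly (2010) studies the discontinuity of equilibrium computation. Bounding the dimension of a continuous message is the theme of Mount and Reiter (1974). For recovering a whole vector from continuous measurements, see Krieg, Novak and Ullrich (2024); here only one bit is to be recovered. The last step of Lemma 3 adapts the classical opposite-faces argument of dimension theory (Hurewicz and Wallman, 1941). Games with prescribed equilibria, as in Lemma 2, go back to Bohnenblust, Karlin and Shapley (1950).

## 2 Preliminaries

Until Section 4 all numbers are real. Fix $m,n\ge1$ and put
$$N:=mn+m+n=(m+1)(n+1)-1,\qquad \mu:=\min\{m,n\}.$$
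We write $\mathbf 1$ for a vector of ones and $e_j$ for the $j$th unit vector.

An $m\times n$ *LP problem* $L=(A,b,c)\in\mathbb R^N$ consists of the primal and dual programs
$$\max_{x\ge0}\ c^\top x\ \text{ s.t. } Ax\le b,\qquad\qquad \min_{y\ge0}\ b^\top y\ \text{ s.t. } A^\top y\ge c .$$
A *saddle point* is a pair $(x,y)$ of feasible vectors with $c^\top x=b^\top y$. Call $L$ *solvable* if it has a saddle point. By strong duality, this holds exactly when the primal is feasible and bounded, and the saddle points are then the pairs of optimal vectors.

Following Brooks and Reny (2023), an *unbounded direction* is a pair $(x,y)\ge0$ with $Ax\le0$, $A^\top y\ge0$ and $c^\top x>b^\top y$, and a *solution* is a saddle point or an unbounded direction. Every problem has solutions of exactly one of the two kinds.

An *outcome* of an $r\times s$ matrix game $P$ is a triple $(p,q,v)$, where $(p,q)$ is an equilibrium and $v=p^\top Pq$ is the value. The row player maximizes. Every $r\times s$ game has an equilibrium in which each player uses at most $\min\{r,s\}$ pure strategies: take basic optimal vectors in von Neumann's LP problem. The facts recalled so far hold in every ordered field (Gale, 1960). Over the reals, we also use that equilibria of converging games can converge only to equilibria of the limit game, and likewise for saddle points of LP problems.

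An $r\times s$ *reduction* is a map $G$ that assigns an $r\times s$ matrix game $G(L)$ to every $m\times n$ problem $L$. We consider three requirements.

- $G$ *decides solvability* if no triple is an outcome both of $G(L)$ for a solvable $L$ and of $G(L')$ for an unsolvable $L'$.
- $G$ *displays solutions* if there is a finite set $\mathcal T$ of $(n+m)\times(r+s)$ matrices with the following property. For every $L$ and every equilibrium $\sigma=(p,q)$ of $G(L)$, there are $T\in\mathcal T$ and $\lambda\in\mathbb R$ such that $\lambda T\sigma$ is a solution of $L$.
- $G$ *displays saddle points* if the preceding property is required only for solvable $L$.

There is no restriction on the size of $\mathcal T$, or on how $T$ and $\lambda$ depend on $L$ and $\sigma$.

The Brooks–Reny game is
$$P_\alpha(L):=\alpha\begin{bmatrix}0&-A^\top&0\\ A&0&0\\ -c^\top&b^\top&0\end{bmatrix}+\begin{pmatrix}c\\-b\\0\end{pmatrix}\mathbf 1^\top .$$
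For any $\alpha>0$, if its value is non-positive, then $\alpha$ times the first $n+m$ coordinates of $q$ is a saddle point. Brooks and Reny define solution bounds, show that every $L$ has one, and prove that if $\alpha$ is a solution bound and the value is positive, then the first $n+m$ coordinates of $p$ are an unbounded direction. So their reduction decides solvability and displays solutions, with $|\mathcal T|=2$.

## 3 The Smallest Continuous Games

Our main results are the following.

**Theorem 1.**

(a) *If a continuous $r\times s$ reduction decides solvability, then $r+s\ge(m+1)(n+1)$.*

(b) *There is a continuous reduction with $r=s=\lceil(m+1)(n+1)/2\rceil$ that decides solvability. Its outcome determines $L$.*

**Theorem 2.** *Let $m,n\ge2$.*

(a) *If a continuous $r\times s$ reduction displays saddle points, then for every integer $k$ with $1\le k<\mu$,*
$$\min\{r,s\}\ \ge\ \tfrac12\,k\,(m-k+1)(n-k+1).$$
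*In particular, $\min\{r,s\}\ge\frac{2}{27}\mu mn$.*

(b) *There is a continuous reduction with $r=s=\mu(m+1)(n+1)+1$ that displays solutions.*

The proofs use three lemmas. Say that $\theta\in[0,1]^\ell$ has *level* $j$ if its first $j$ coordinates are positive and the others are zero. An *alternating family of length $\ell$* is a map $\Lambda$ from $[0,1]^\ell$ to LP problems of a fixed size with three properties: its entries are polynomials with integer coefficients, $\Lambda(0)=0$, and $\Lambda(\theta)$ is solvable at even levels and unsolvable at odd levels.

**Lemma 1.** *For all $m,n\ge1$ there is an alternating family of $m\times n$ problems of length $N$. This holds in any ordered field.*

*Proof.* We give three small families and then show how to add two constraints. All variables are non-negative.

For $m=n=1$, maximize $\theta_3x$ subject to $-\theta_2x\le-\theta_1$. At levels $0,1,2,3$ this program is solvable, infeasible, solvable and unbounded.

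For $m=n=2$, consider
$$\max\ \theta_1\big(x_1-\theta_4(2-\theta_5)x_2\big)\quad\text{s.t.}\quad \theta_2(x_1-2\theta_4x_2)\le-\theta_3,\qquad \theta_6(x_1-\theta_4\theta_8x_2)\le-\theta_7 .$$
At level 1 the program is unbounded. At level 3 the first constraint is infeasible, and at level 7 the second is. At level 5 the program is feasible and is unbounded in the direction $(2\theta_4,1)$.

At every even level it is feasible, with $x_1=0$ and $x_2$ large, and the objective is non-positive on the feasible set. Indeed, the objective vanishes at level 0, and $x_1=0$ is forced at levels 2 and 6. At level 4 the objective is a positive multiple of the left side of the first constraint. At level 8 we have $x_1\le\theta_4x_2\le\theta_4(2-\theta_5)x_2$.

So this family has length 8. Deleting the second constraint gives a $1\times2$ family of length 5.

Next, let $(A',b',c')=\Lambda'(\theta')$ be an $m\times n$ family of length $\ell$. We construct an $(m+2)\times n$ family of length $\ell+2(n+1)$. Place the following $2n+2$ new parameters, in this order, ahead of $\theta'$:
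$$\beta,\quad u_1,w_1,\quad\dots,\quad u_{n-1},w_{n-1},\quad u_n,\quad \gamma,\quad\omega .$$
Put
$$g(x):=\omega\gamma u_nx_n-\sum_{i<n}w_ix_i-\gamma,\qquad \tilde x:=(x_1,\dots,x_{n-1},g(x)).$$
The new primal program, with the constant term of its objective dropped, is
$$\max\ c'^\top\tilde x\quad\text{s.t.}\quad u^\top x\ge\beta,\qquad g(x)\ge0,\qquad A'\tilde x\le b' .$$

Below level $2n+2$ we have $\Lambda'(\theta')=0$, so the problem is solvable if and only if the two new constraints are feasible. They are feasible at level 0, and at level $2i$ with $1\le i\le n$ they are satisfied by $x=(\beta/u_i)e_i$. At level $2i+1$ with $0\le i<n$, the constraint $g(x)\ge0$ forces $x_1=\dots=x_i=0$, so that $u^\top x=0<\beta$. At level $2n+1$ we have $g(x)\le-\gamma<0$. Thus these levels alternate.

From level $2n+2$ on, $g(x)\ge0$ implies $u_nx_n\ge1/\omega\ge1\ge\beta$, so the first constraint is redundant. Moreover, $x\mapsto\tilde x$ is an affine bijection from $\{x\ge0:g(x)\ge0\}$ onto the non-negative orthant. The new program is therefore the primal of $\Lambda'(\theta')$ in other coordinates, and the remaining levels alternate as well.

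Finally, replacing $m$ by $m+2$ raises $N$ by exactly $2(n+1)$. The map $(A,b,c)\mapsto(-A^\top,-c,-b)$ preserves solvability and exchanges $m$ with $n$. These two operations reach every size from $1\times1$, $1\times2$ and $2\times2$. $\square$

**Lemma 2.** *Given $w',w''\in[0,1]^M$ and a number $v$, put*
$$p_i:=\frac{1+w'_i}{2M+1},\qquad q_i:=\frac{1+w''_i}{2M+1}\qquad(i\le M),$$
*and choose $p_{M+1},q_{M+1}$ so that $p$ and $q$ each sum to one. Then $(p,q,v)$ is the only outcome of the game*
$$P:=I-q\mathbf 1^\top-\mathbf 1p^\top+(p^\top q+v)\mathbf 1\mathbf 1^\top ,$$
*and $(w',w'')$ is a fixed linear function of $(p,q)$. This holds in any ordered field.*

*Proof.* Both $p$ and $q$ are strictly positive, and $Pq=P^\top p=v\mathbf 1$. So $(p,q,v)$ is an outcome. Since $p$ is strictly positive, any optimal column strategy $q'$ makes the vector $Pq'$ constant. This vector equals $q'-q$ plus a constant vector, so $q'=q$. The same argument applies to the row player. Lastly, $w'_i=(2M+1)p_i-\mathbf 1^\top p$, and similarly for $w''$. $\square$

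**Lemma 3.** *Let $\Gamma(\theta)$, $\theta\in[0,1]^\ell$, be a finite game with any number of players, fixed strategy sets, and payoffs continuous in $\theta$. Let $f(\theta,\sigma)\in\mathbb R^d$ be continuous in $\theta$ and the mixed strategy profile $\sigma$. Suppose that $f(\theta,\sigma)\ne f(\theta',\sigma')$ whenever $\theta,\theta'$ have consecutive levels and $\sigma,\sigma'$ are Nash equilibria of $\Gamma(\theta),\Gamma(\theta')$, respectively. Then $d\ge\ell$.*

*Proof.* For a nonempty compact $K\subseteq[0,1]^\ell$, let
$$R(K):=\{f(\theta,\sigma):\theta\in K,\ \sigma\text{ is an equilibrium of }\Gamma(\theta)\}.$$
This set is nonempty and compact. Call $K$ and $K'$ *separated* if $R(K)\cap R(K')=\emptyset$. If they are separated, then so are sufficiently small closed neighborhoods of them in $[0,1]^\ell$. Otherwise, passing to convergent subsequences would produce a common point of $R(K)$ and $R(K')$.

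We construct boxes
$$Q_j=[\theta_1^-,\theta_1^+]\times\dots\times[\theta_j^-,\theta_j^+]\times\{0\}^{\ell-j},\qquad 0<\theta_i^-<\theta_i^+\le1,$$
in which the faces $\theta_i=\theta_i^-$ and $\theta_i=\theta_i^+$ are separated for every $i\le j$. Start with $Q_0=\{0\}$. Given $Q_{j-1}$, choose $\theta_j^+$ so small that its opposite faces remain separated after $[0,\theta_j^+]e_j$ is added to them. The sets $Q_{j-1}$ and $Q_{j-1}+\theta_j^+e_j$ have consecutive levels, so they are separated by hypothesis. Hence $Q_{j-1}+\theta_j^-e_j$ and $Q_{j-1}+\theta_j^+e_j$ are separated for small enough $\theta_j^->0$. This defines $Q_j$.

Let $Q:=Q_\ell$, and let $R_i^-$ and $R_i^+$ be the sets $R(\cdot)$ of its $i$th pair of faces. Choose $\eta>0$ with $\operatorname{dist}(R_i^-,R_i^+)\ge\eta$ for all $i$. Define $h:\mathbb R^d\to\mathbb R^\ell$ by
$$h_i(z):=\operatorname{dist}(z,R_i^-)-\operatorname{dist}(z,R_i^+).$$
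Suppose that $d<\ell$. Since $h$ is Lipschitz, its image has Lebesgue measure zero. So there is $\zeta$ outside the image with $|\zeta_i|<\eta$ for all $i$. Then $g:=h-\zeta$ never vanishes, while $g_i<0$ on $R_i^-$ and $g_i>0$ on $R_i^+$.

Consider the correspondence that sends $(\theta,\sigma)$, with $\theta\in Q$, to the pairs $(\theta',\sigma')$ in which $\theta'$ minimizes $\theta'^\top g(f(\theta,\sigma))$ over $Q$ and $\sigma'$ is a profile of best replies to $\sigma$ in $\Gamma(\theta)$. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $(\theta,\sigma)$. Then $\sigma$ is an equilibrium of $\Gamma(\theta)$.

Let $z:=f(\theta,\sigma)$, and pick $i$ with $g_i(z)\neq0$. If $g_i(z)>0$, minimization gives $\theta_i=\theta_i^-$. Hence $z\in R_i^-$ and $g_i(z)<0$, a contradiction. The case $g_i(z)<0$ is symmetric. $\square$

*Proof of Theorem 1.* (a) Take $\Lambda$ from Lemma 1 and let $\Gamma(\theta):=G(\Lambda(\theta))$. The $r+s-1$ numbers
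$$f(\theta,p,q):=\big(p_1,\dots,p_{r-1},\ q_1,\dots,q_{s-1},\ p^\top\Gamma(\theta)q\big)$$
determine the outcome. Since $G$ decides solvability, the hypothesis of Lemma 3 holds. Therefore $r+s-1\ge N$.

(b) Let $M:=\lceil(N+1)/2\rceil-1$, so that $2M+1\ge N$. Apply the continuous injection
$$\varphi(a):=\frac12\Big(1+\frac a{1+|a|}\Big)\in(0,1)$$
to each entry of $L$. Use the resulting $N$ numbers, padded with zeros, as $(w',w'',v)$ in Lemma 2. $\square$

*Proof of Theorem 2.* (a) Let $\Lambda$ be an alternating family of $(m-k)\times(n-k)$ problems of length $\ell=(m-k+1)(n-k+1)-1$. For $t>0$, write
$$\xi(t):=(1,t,\dots,t^{2k-1})=(\xi',\xi''),\qquad \xi',\xi''\in\mathbb R^k .$$
The $k\times k$ problem $(I,\xi',\xi'')$ has the unique saddle point $\xi(t)$. Let $L_t(\theta)$ be the direct sum of this problem and $\Lambda(\theta)$, meaning that the constraint matrix is block diagonal.

Then $L_t(\theta)$ is solvable if and only if $\Lambda(\theta)$ is. In every saddle point, the $2k$ coordinates belonging to the first block equal $\xi(t)$. For $T\in\mathcal T$, let $\bar T$ consist of the corresponding $2k$ rows. Put $\rho:=\min\{r,s\}$.

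*Claim.* Fix $t$ and a point $\theta$ of level $j$. There are a coordinate subspace $V\subseteq\mathbb R^{r+s}$ of dimension $2\rho$, vectors $\sigma_j,\dots,\sigma_\ell\in V$, and matrices $T_i\in\mathcal T$ for the even $i$ with $j<i\le\ell$, such that $\sigma_j$ is an equilibrium of $G(L_t(\theta))$ and, for each such $i$,
$$\bar T_i\sigma_i\ \text{ is a nonzero multiple of }\xi(t),\qquad\qquad \bar T_i\sigma_h=0\quad\text{for } j\le h<i. \tag{1}$$

We use downward induction on $j$. For $j=\ell$, take an equilibrium in which each player uses at most $\rho$ pure strategies.

Now suppose that the claim holds at level $j$, and let $\theta$ have level $j-1$. Apply the claim to $\theta^\nu:=\theta+e_j/\nu$ for $\nu=1,2,\dots$, obtaining $V^\nu$, $\sigma_i^\nu$ and $T_i^\nu$. If $j$ is even, then $L_t(\theta^\nu)$ is solvable, and we also choose $T_j^\nu$ and $\lambda^\nu$ so that $\lambda^\nu T_j^\nu\sigma_j^\nu$ is a saddle point. In that case $\lambda^\nu\neq0$ and $\bar T_j^\nu\sigma_j^\nu=\xi(t)/\lambda^\nu$.

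Pass to a subsequence along which the subspace and the matrices are constant, say $V$ and $T_i$, and $\sigma_j^\nu$ converges. Call the limit $\sigma_{j-1}$. It lies in $V$, it is an equilibrium of $G(L_t(\theta))$, and it satisfies $\bar T_i\sigma_{j-1}=0$ for all even $i>j$.

If $j$ is even, then $1/\lambda^\nu$ converges to some $\tau$, and $\bar T_j\sigma_{j-1}=\tau\xi(t)$. If $\tau$ were nonzero, the saddle points $\lambda^\nu T_j\sigma_j^\nu$ would converge to a saddle point of $L_t(\theta)$, which is unsolvable. So $\bar T_j\sigma_{j-1}=0$. Taking $\sigma_i:=\sigma_i^\nu$ for $i\ge j$, with any one $\nu$ in the subsequence, completes the induction.

Apply the claim at $\theta=0$. Since $L_t(0)$ is solvable, we can also choose $T_0$ so that (1) holds for $i=0$. There are only finitely many possibilities for $(V,T_0,T_2,\dots)$. Hence one of them occurs for $2k$ distinct numbers $t_1,\dots,t_{2k}$.

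The vectors $\sigma_i(t_a)\in V$, for even $i\le\ell$ and $1\le a\le 2k$, are linearly independent. To see this, take a nontrivial linear relation among them, and let $i$ be the largest index that has a nonzero coefficient. By (1), applying $\bar T_i$ gives a nontrivial relation among the Vandermonde vectors $\xi(t_1),\dots,\xi(t_{2k})$, which is impossible. There are at least $(\ell+1)/2$ even indices, so
$$2\rho=\dim V\ge k(\ell+1).$$
This is the stated bound. For $k=\lceil\mu/3\rceil$ we have $1\le k<\mu$, $m-k+1\ge2m/3$ and $n-k+1\ge 2n/3$, which gives $\rho\ge\frac2{27}\mu mn$.

(b) Every problem has a solution with at most $2\mu$ nonzero coordinates. If the problem is solvable, take basic optimal vectors. Otherwise one of the systems
$$x\ge0,\ Ax\le0,\ c^\top x=1\qquad\text{and}\qquad y\ge0,\ A^\top y\ge0,\ b^\top y=-1$$
is feasible. A basic feasible vector has at most $\mu+1\le2\mu$ nonzero coordinates, and $(x,0)$ or $(0,y)$ is an unbounded direction.

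We use two standard facts about semialgebraic sets (van den Dries, 1998, Chapters 3, 4 and 6). First, a semialgebraic correspondence with nonempty values has a semialgebraic selection. Second, a semialgebraic map on a closed semialgebraic set of dimension at most $d$ is continuous after removing a closed semialgebraic subset of dimension less than $d$, which is empty when $d=0$.

By the first fact, we can select such a sparse solution semialgebraically. Let $u(L)\in\mathbb R_+^{2\mu}$ list its nonzero coordinates in order, followed by zeros. By the second fact, there are closed sets
$$\emptyset=Y_{-1}\subseteq Y_0\subseteq\dots\subseteq Y_N=\mathbb R^N$$
such that the restriction of $u$ to each $Y_d\setminus Y_{d-1}$ is continuous. On $Y_d$ define
$$w_d(L):=\min\{1,\operatorname{dist}(L,Y_{d-1})\}\ \frac{u(L)}{1+\mathbf 1^\top u(L)},$$
where the distance to the empty set is $+\infty$. This map is continuous on $Y_d$. By Tietze's theorem it extends to a continuous map $w_d:\mathbb R^N\to[0,1]^{2\mu}$.

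Let $G(L)$ be the game of Lemma 2 with $M=\mu(N+1)$, $v=0$ and $(w',w'')=(w_0(L),\dots,w_N(L))$. Each $L$ lies in some $Y_d\setminus Y_{d-1}$, and then $u(L)$ is a positive multiple of $w_d(L)$. The vector $w_d(L)$ is a fixed linear function of the equilibrium, and the entries of $u(L)$ can be returned to their positions by one of finitely many linear maps. So $G$ displays solutions. $\square$

**Remark 1.** The games in the two parts (b) are not proposed as algorithms. The first merely records the problem, and the second has solutions built into its payoffs. They show that continuity alone cannot give better bounds: exactly so for square games in Theorem 1, and up to a constant factor in Theorem 2. We have not determined the best constant in Theorem 2.

The lower bounds apply in particular to all affine and polynomial payoffs. For example, when $(m-1)(n-1)\ge3$, no continuous game of Dantzig's size decides solvability. The theorems do not address sequences of adaptively chosen games, such as those of Adler (2013) and Adler and von Stengel (2026).

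**Remark 2.** Someone with unrestricted access to $L$ needs no game, so Theorem 1 must limit that access. But Lemma 3 allows much more than the outcome to be seen. If $J$ additional continuous real functions of the data and the equilibrium are visible, the bound becomes $r+s+J\ge(m+1)(n+1)$.

The payoffs to all pure strategies can be made visible at no cost, by a device from Kohlberg and Mertens (1986). At an equilibrium of $P$, the positive part of $p+Pq-v\mathbf 1$ is $p$, which sums to one. So this vector is determined by $r-1$ differences between the coordinates of $p+Pq$. The same holds for the column player. Thus $r+s-1$ continuous functions determine $(p,q,v,Pq,P^\top p)$, and Theorem 1(a) is unchanged.

**Remark 3.** Taking a trivial game in Lemma 3 shows that *solvability is not determined by fewer than $N$ continuous functions of the data*. By comparison, one continuous function determines whether a game has a positive value. And $2\mu+1$ polynomials determine whether $Ax=b$ has a solution, namely the sums of squares of the minors of each order of $A$ and of $[A\ b]$.

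This has a direct consequence for solution bounds. Suppose that $\beta_1,\dots,\beta_J:\mathbb R^N\to[0,\infty)$ are continuous, and that for each $L$ at least one $1/\beta_i(L)$ is finite and is a solution bound. Let $v_i$ be the value of $\beta_iP_{1/\beta_i}(L)$, a matrix that extends continuously to $\beta_i=0$. Then $L$ is solvable if and only if $\beta_i>0$ and $v_i\le0$ for some $i$. Hence $2J\ge N$. So even if the formulas may return $+\infty$ and only one of them need be right, at least $N/2$ continuous formulas are required.

**Remark 4.** A quadratic lower bound survives if the problem is promised to be solvable. Suppose that $n\ge2$, that $G$ is defined and continuous only on solvable problems, and that some function of the outcome alone always returns a saddle point. Then $r+s-1\ge(m-2)n$.

To prove this, start with $n-1$ variables, no constraints and a zero objective, and apply the inductive step of Lemma 1 a total of $h=\lfloor(m-1)/2\rfloor$ times. This gives systems $A(\theta)x\le b(\theta)$, $x\ge0$, with $2h$ rows, whose feasibility alternates over $2hn\ge(m-2)n$ steps. The program
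$$\max\ \tau\quad\text{s.t.}\quad A(\theta)x\le\tau b(\theta),\quad \tau\le1,\quad x\ge0,\quad \tau\ge0,$$
with a zero row added if necessary, is $m\times n$ and always solvable. Its optimal $\tau$ is 1 at even levels and 0 at odd levels. Now apply Lemma 3.

**Remark 5.** Our families contain many zeros, and one might hope to escape the bounds by testing entries or small minors before forming the game. Fix $1\le\kappa<\mu$. Let $U$ be the open dense set of problems for which all minors of order at most $\kappa$ of $[A\ b]$ and $[A^\top\ c]$ are nonzero. Suppose that $G$ is required to be defined, continuous and correct only on $U$, so that it may divide by these minors and branch on their signs. Then Theorems 1(a) and 2(a) still hold with $(m-\kappa,n-\kappa)$ in place of $(m,n)$.

To see this, let $L=(A,b,c)$ be an $(m-\kappa)\times(n-\kappa)$ problem. Choose entrywise positive matrices $\begin{bmatrix}D\\ a^\top\end{bmatrix}$ and $[H\ h]$, of sizes $(m-\kappa+1)\times\kappa$ and $\kappa\times(n-\kappa+1)$, with no zero minors. Also choose an entrywise positive invertible $\kappa\times\kappa$ matrix $E$. For $z\in\mathbb R^\kappa$, put $w:=E^{-1}(z-Hx-h)$. Let $\Phi(L)$ be the $m\times n$ problem with primal
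$$\max_{x,z\ge0}\ c^\top x-a^\top w\quad\text{s.t.}\quad Ax+Dw\le b,\qquad -w\le0,$$
again dropping the constant in the objective.

Since $z=Ew+Hx+h$, the constraint $z\ge0$ is redundant. Replacing a nonzero $w$ by zero preserves feasibility and improves the objective. So $\Phi(L)$ is solvable if and only if $L$ is, and the $x$-part of an optimum is optimal for $L$. If $y$ is the part of a dual optimum belonging to the first group of constraints, then evaluating the Lagrangian at $z=Hx+h$ shows that $c^\top x+y^\top(b-Ax)$ is at most the optimal value of $L$ for every $x\ge0$. Thus $y$ is dual optimal for $L$.

Each relevant minor of $\Phi(0)$ has the form $\pm\det(XE^{-1}Y)$. Here $X$ consists of $j\le\kappa$ rows taken from $D$, $-I$ and $a^\top$, and $Y$ consists of $j$ columns of $[-H\ \ I\ \ h]$. Both have rank $j$, so $Z\mapsto\det(XZY)$ is a nonzero polynomial. We may therefore choose $E$ so that $\Phi(0)\in U$.

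For small $\delta>0$, the map $L\mapsto G\big(\Phi(\delta L/(1+\|L\|))\big)$ is then a continuous reduction of all $(m-\kappa)\times(n-\kappa)$ problems. Positive scaling of $L$ does not change its saddle points. So this reduction decides solvability, or displays saddle points, whenever $G$ does so on $U$.

## 4 Addendum: Any Ordered Field

The Brooks–Reny reduction works over any ordered field $F$, whereas Lemma 3 uses the topology of the reals. We show here that, for explicit constructions, the conclusion of Theorem 1 does not depend on that topology. It also takes a sharper form, because the bound applies to each player separately.

Say that a reduction over $F$ is *given by formulas* if each payoff is built from the entries of $L$ and constants in $F$ by finitely many additions, multiplications, maxima and applications of $a\mapsto1/(1+|a|)$. Say that it decides solvability *by a finite test* if there are finitely many polynomials over $F$ whose signs at any outcome of $G(L)$ determine whether $L$ is solvable. Any procedure that reads the outcome with a bounded number of arithmetic operations and comparisons gives such a test.

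**Theorem 3.** *Let $F$ be an ordered field. There is an $r\times s$ reduction over $F$ that is given by formulas and decides solvability by a finite test if and only if*
$$\min\{r,s\}\ge\tfrac12(m+1)(n+1).$$

*Proof.* The game in Theorem 1(b) is given by formulas. Inverting $\varphi$ and then applying Fourier–Motzkin elimination to the saddle point inequalities takes a bounded number of arithmetic operations and comparisons. Larger sizes are obtained by adding strictly dominated strategies. This proves sufficiency.

For necessity, we use the infinitesimal extensions familiar from real algebraic geometry. Put $F_0:=F$ and $F_j:=F_{j-1}(\varepsilon_j)$ for $j=1,\dots,N$. A rational function in $F_j$ is positive if it is positive at all sufficiently small positive arguments in $F_{j-1}$.

The formulas and the test remain correct over each $F_j$. Indeed, an error is witnessed by finitely many elements: a problem, the intermediate values of the formulas, an outcome, and a solution whose kind contradicts the test. What is required of these elements is a finite system of polynomial equations and inequalities with coefficients in $F$. Substituting a sufficiently small positive element of $F_{j-1}$ for $\varepsilon_j$ would therefore turn an error over $F_j$ into an error over $F_{j-1}$.

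Let $O_j\subset F_j$ be the ring of rational functions with no pole at $\varepsilon_j=0$, and let $\pi_j:O_j\to F_{j-1}$ be evaluation at zero. The ring $O_j$ contains $[0,1]$ and is closed under the operations allowed in formulas. The map $\pi_j$ commutes with these operations and preserves weak inequalities.

With $\Lambda$ from Lemma 1, put $L_j:=\Lambda(\varepsilon_1,\dots,\varepsilon_j,0,\dots,0)$. Then $\pi_j(G(L_j))=G(L_{j-1})$. Consequently, every outcome of $G(L_j)$ has its coordinates in $O_j$, and $\pi_j$ sends it to an outcome of $G(L_{j-1})$.

Choose an outcome $z_N$ of $G(L_N)$ in which each player uses at most $\rho:=\min\{r,s\}$ pure strategies, and define $z_{j-1}:=\pi_j(z_j)$. All the $z_j$ lie in one affine subspace of dimension $2\rho-1$ defined over $F$, since $\pi_j$ preserves zero coordinates and each strategy sums to one. Let $R\cong F[X_1,\dots,X_{2\rho-1}]$ be the coordinate ring of this subspace, and let
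$$I_j:=\{g\in R: g(z_j)=0\}.$$
These are prime ideals, and $I_j\subseteq I_{j-1}$ because $g(z_{j-1})=\pi_j(g(z_j))$.

Exactly one of $L_j$ and $L_{j-1}$ is solvable. So some polynomial $g$ of the test has different signs at $z_j$ and $z_{j-1}$. As $\pi_j$ preserves weak inequalities, this is possible only if $g(z_{j-1})=0\ne g(z_j)$. Hence
$$I_N\subsetneq I_{N-1}\subsetneq\dots\subsetneq I_0 .$$
A polynomial ring in $2\rho-1$ variables over a field has Krull dimension $2\rho-1$. Therefore $2\rho-1\ge N$. $\square$

For $F=\mathbb R$ and payoffs given by formulas, the finite test is no restriction, because the outcomes of solvable problems form a semialgebraic set by the Tarski–Seidenberg theorem. For $F=\mathbb Q$, the explicit bounds of von Stengel (2024) use the numerators and denominators of the data. Theorem 3 shows that no formula of the kind considered here can take their place in a game of linear size whose outcome is read by a finite test.
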